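# Minimum Secret Randomness for Stabilization against Bus-off Attacks in CAN Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized transmission times protect a control loop on a controller area network (CAN) from a bus-off attacker who has a bounded number of attempts per message. We ask how much secret randomness this defense needs. The plant is linear, controllable and unstable. The defender's only secret is an i.i.d. source on a finite alphabet, possibly biased, and the goal is a finite average quadratic cost with the node kept on the bus. When the schedule depends on the source alone, the critical symbol rate is the maximum of $2h/(rH_{d/(d-r)})$ over the quotient systems of the plant. Here $d$ is the dimension of the quotient, $r$ is its input rank, $h$ is the sum of its poles, and $H_\theta$ is the Rényi entropy of order $\theta$ of the source. When the transmitter may react to collisions, the critical rate is $2\sigma/H_\infty$, where $\sigma$ is the largest real part of a pole. Below the respective rate, every defense fails at every bus speed. Above it, a stabilizing defense exists on every sufficiently fast bus, and it gives the error counter a negative drift.

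## I. Introduction

A bus-off attack turns the fault confinement rules of CAN against an honest electronic control unit (ECU). The attacker sends a frame with the victim's identifier at the same moment as the victim, but with different data. The victim's message is lost and its error counter rises. Once the counter passes a threshold, the victim disconnects. The attacker need not understand the payload, but it must know when the victim will transmit.

The natural defense is to transmit at random times. Tang, Shao, Song and Gupta [1] do this by tossing a fresh coin in every time slot. This treats randomness as free, whereas a physical source delivers symbols at a finite rate and with some bias. How good must the source be to keep a given plant stable?

One might expect Shannon entropy to give the answer, since it counts the fair bits that a typical stretch of the source contains. An unstable plant, however, magnifies the rare stretches in which the source is predictable. We show that the correct measure is a Rényi entropy whose order is set by the numbers of modes and inputs of the plant.

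### A. Related Works

Cho and Shin [2] demonstrated the bus-off attack in 2016. In 2018, Cetinkaya et al. [3] protected consensus from jamming by drawing one uniformly random transmission time in each period. Our windows in Section III-B use the same device. In 2021, Tang et al. [1] posed the bus-off attack as a linear-quadratic-Gaussian game with a Bernoulli transmitter, and we build on their model. In 2023, Adhikary et al. [4] obfuscated CAN schedules by skipping control tasks, and Serag et al. [5] used secret message timing. In 2026, Sain et al. [6] studied defenses against timing-based attacks on control tasks. Nasri et al. [7] had warned that a more random schedule is not necessarily a safer one. To our knowledge, the least randomness that permits stabilization has not been determined.

Limited randomness has been studied in repeated games [8]–[10]. The closest result is that of Gossner and Vieille [9], whose player privately observes a biased coin. Their payoffs are bounded, and the long-run value depends on the coin only through its Shannon entropy.

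In networked control, the data-rate theorem [11] measures the information that must reach the controller, and Sahai and Mitter [12] showed that moment stability depends on error exponents. Critical probabilities for i.i.d. packet loss are studied in [13], [14].

We use the extraction procedure of Elias [15]. The link between guessing and Rényi entropy goes back to Arikan [16], and the tilted guessing rule in Section IV-A also appears in the theory of information leakage [17].

### B. Contributions of this paper

We determine the critical rate of secret symbols, in the limit of a fast bus, for two information structures of the transmitter. The lower bounds hold at every slot length, for schedules with arbitrary memory and for nonlinear controllers. The main lower bound comes from an attacker who simulates the transmitter on a tilted copy of the source. We also show that every rational Rényi order greater than one gives the exact threshold for some plant. For fully actuated plants and one attempt per message, we find the threshold at every slot length. The cases of equality are not decided.

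### C. Outline

Section II states the problem and the results. Section III prepares the tools shared by our defenses. Section IV constructs the attacks, and Sections V and VI construct the defenses. Section VII gives examples, and Section VIII concludes.

## II. Problem Formulation

Time is divided into slots $t=0,1,\dots$ of $\Delta$ seconds. Let $\alpha_t,\beta_t\in\{0,1\}$ indicate whether the transmitter and the attacker send in slot $t$. As in [1], the plant is

$$x_{t+1}=Ax_t+(1-\beta_t)\alpha_tBu_t+v_t,\qquad A=e^{\Delta F}. \tag{1}$$

The state $x_0\in\mathbb R^n$ is fixed, and $u_t=0$ when $\alpha_t=0$. The noise is i.i.d. $\mathcal N(0,\Sigma_v)$, where $\Sigma_v\succ0$ may depend on $\Delta$. We assume that $(F,B)$ is controllable and that the largest real part $\sigma$ of an eigenvalue of $F$ is positive. Exact sampling would multiply $B$ by $\int_0^\Delta e^{sF}ds$. For small $\Delta$ this factor is invertible and commutes with $F$, so a change of coordinates removes it.

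The defender privately observes symbols $\omega_1,\omega_2,\dots$. They are independent of the noise and i.i.d. with a fully supported law $P$ on a finite set $\Omega$, where $|\Omega|\ge2$. They arrive at $\nu$ symbols per second. Thus the first $k_t=k_0+\lfloor\nu\Delta t\rfloor$ symbols are available in slot $t$, where $k_0\ge0$ is the length of an initial seed.

Superscripts denote histories, and the public history is $I_t=(x^t,u^{t-1},\alpha^{t-1},\beta^{t-1})$. A *defense* $\gamma_C$ consists of a controller and a transmitter. The controller chooses $u_t$ as a measurable function of $(I_t,\omega^{k_t})$. The transmitter has one of two information structures:

- An *open-loop transmitter* chooses $\alpha_t$ as a function of $\omega^{k_t}$. The Bernoulli transmitter of [1] is of this kind.
- A *closed-loop transmitter* chooses $\alpha_t$ as a measurable function of $(I_t,\omega^{k_t})$.

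The attacker knows the defense. It chooses $\beta_t$ from $I_t$ and an independent private random variable $\zeta$. Let $t_1<t_2<\cdots$ be the transmission slots, with $t_0=-1$ and $t_i=\infty$ if there is no $i$th message. The class $\Gamma_A^\kappa$ consists of the attacks that send at most $\kappa$ times in each interval $(t_{i-1},t_i]$. The closed-loop attacker of [1], who picks one delay after each message, belongs to $\Gamma_A^1$.

For $Q,R\succ0$, the cost is

$$J_C^\infty(\gamma_C,\gamma_A)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E\big[x_t^\top Qx_t+(1-\beta_t)\alpha_tu_t^\top Ru_t\big].$$

A defense is *stabilizing against* $\Gamma_A^\kappa$ if this cost is bounded over $\gamma_A\in\Gamma_A^\kappa$.

Following the infinite-horizon analysis of [1], we evaluate the cost with the node kept on the bus and treat the error counter separately. The counter rises by $e_+$ after a collision and falls by one after a delivery. A defense has *collision level* $\epsilon$ if, under every attack in the class, each message collides with probability at most $\epsilon$ given the outcomes of the earlier messages. For $\epsilon<1/(1+e_+)$, the counter then has negative drift away from zero, which is the design rule of [1].

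### A. Main Results

Logarithms are natural. The Rényi entropies of the source are

$$H_\theta=\frac1{1-\theta}\log\sum_{a\in\Omega}P(a)^\theta\quad(1<\theta<\infty),\qquad H_\infty=-\log\max_aP(a).$$

We use them in the form

$$\|P\|_\theta=e^{-sH_\theta},\qquad \theta=\frac1{1-s},\quad 0<s\le1. \tag{2}$$

Let $\mathcal V$ be the set of nonzero subspaces of $\mathbb R^n$ that are invariant under $F^\top$. The orthogonal projection of $x_t$ onto any $V\in\mathcal V$ obeys an equation of the form (1), which we call a quotient system. Put

$$d_V=\dim V,\qquad r_V=\dim B^\top V,\qquad h_V=\operatorname{tr}(F^\top|_V),$$

$$s_V=\frac{r_V}{d_V},\qquad\theta_V=\frac{d_V}{d_V-r_V}\in(1,\infty].$$

Controllability gives $r_V\ge1$. The triple $(d_V,r_V,h_V)$ takes finitely many values, so we can define

$$\nu_{\rm ol}=\max_{V\in\mathcal V}\frac{2h_V}{r_VH_{\theta_V}},\qquad \nu_{\rm cl}=\frac{2\sigma}{H_\infty}. \tag{3}$$

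The first result identifies $\nu_{\rm ol}$ as the critical rate for open-loop transmitters.

**Theorem 1.**

(i) Let $\nu<\nu_{\rm ol}$. For every $\Delta>0$ and every defense with an open-loop transmitter, some attack in $\Gamma_A^1$ gives $J_C^\infty=\infty$. This attack observes only past transmission times.

(ii) Let $\nu>\nu_{\rm ol}$, $\kappa\ge1$ and $\epsilon>0$. For all sufficiently small $\Delta$, some defense with an open-loop transmitter is stabilizing against $\Gamma_A^\kappa$ and has collision level $\epsilon$.

*Proof:* Part (i) is proved in Section IV-A and part (ii) in Section V-A. ∎

With feedback to the transmitter, only the fastest mode and the min-entropy matter.

**Theorem 2.**

(i) Let $\nu<\nu_{\rm cl}$. For every $\Delta>0$ and every defense, some attack in $\Gamma_A^1$ gives $J_C^\infty=\infty$.

(ii) Let $\nu>\nu_{\rm cl}$, $\kappa\ge1$ and $\epsilon>0$. For all sufficiently small $\Delta$, some defense with a closed-loop transmitter is stabilizing against $\Gamma_A^\kappa$ and has collision level $\epsilon$. This transmitter observes only the source and its own collisions.

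*Proof:* Part (i) is proved in Section IV-B and part (ii) in Section V-B. ∎

The third result shows that some condition on the bus speed is unavoidable, and finds it for fully actuated plants.

**Theorem 3.** Fix $\Delta>0$.

(i) Suppose $2\Delta h_V>r_V\log2$ for some $V\in\mathcal V$. Then the attack with i.i.d. Geometric$(1/2)$ delays gives $J_C^\infty=\infty$ against every defense with an open-loop transmitter, whatever $P$ and $\nu$ are.

(ii) Suppose $\operatorname{rank}B=n$. If $\nu>\nu_{\rm cl}$ and $2\Delta\sigma<\log2$, some defense with an open-loop transmitter is stabilizing against $\Gamma_A^1$. If either inequality is strictly reversed, no defense of either kind is.

*Proof:* The negative statements are proved in Section IV and the positive one in Section VI. ∎

Theorem 3 makes no claim about the collision level.

## III. System Modeling with Limited Randomness

### A. Extraction of Fair Bits

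Our defenses convert blocks of the source into a variable number of fair bits by the method of Elias [15]. We need an exponential moment of that number.

**Lemma 4.** For each $M$, there is a map from $\omega^M$ to a binary string of length $\ell\le M\log_2|\Omega|$ that is uniform on $\{0,1\}^\ell$ given $\ell$. Moreover, for all $s\in(0,1]$ and $\theta=1/(1-s)$,

$$\mathbb E[2^{-s\ell}]\le C_Me^{-sMH_\theta},\qquad C_M=(M+1)^{|\Omega|}(1+M\log_2|\Omega|).$$

*Proof:* Group the words of $\Omega^M$ by their symbol counts. There are at most $(M+1)^{|\Omega|}$ groups, and the words in a group are equally likely. Split each group into cells whose sizes are distinct powers of two. This gives at most $C_M$ cells. Map each cell $\mathcal C$ of size $2^\ell$ bijectively onto $\{0,1\}^\ell$, which makes the output uniform given $\ell$.

Hölder's inequality gives $\mathbb P(\omega^M\in\mathcal C)\le|\mathcal C|^s\|P\|_\theta^M$. By (2), each cell therefore contributes at most $e^{-sMH_\theta}$ to $\mathbb E[2^{-s\ell}]$. ∎

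### B. Transmission Policy

Fix a duration $T$, and put $L=\lceil T/\Delta\rceil$ and $M=\lfloor\nu T\rfloor$. *Epoch* $j$ consists of slots $jL,\dots,(j+1)L-1$. The transmitter is silent in epoch $0$. In epoch $j\ge1$, it uses the $\ell$ bits extracted from the $j$th block of $M$ symbols. That block is available because $k_{jL}\ge jM$. With $\bar\rho=\nu\log|\Omega|$, we have

$$\ell\log2\le\bar\rho T. \tag{4}$$

Let $\mathcal F_j$ be the sigma-field generated by the entire noise sequence, $\zeta$, and the first $j-1$ blocks. The state $x_{jL}$ is $\mathcal F_j$-measurable, and the $j$th block is independent of $\mathcal F_j$.

A *window* is a run of $W=2^w$ consecutive slots. To use one, the transmitter reads $w$ unused bits and sends a single message in the slot that they index. Let $\mathcal G$ be generated by $\mathcal F_j$, $\ell$, and the bits used earlier in the epoch. In our defenses, the position of the window and everything that happens before it are $\mathcal G$-measurable.

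**Lemma 5.** Under any attack in $\Gamma_A^\kappa$, the message in a window collides with probability at most $\kappa/W$ given $\mathcal G$.

*Proof:* Condition on $\mathcal G$. Consider the slots of the window in which the attacker sends when the message is in the last slot. There are at most $\kappa$ of them. For any other position of the message, the attacker has the same information up to and including that position, and so acts in the same way. A collision thus requires the uniform position to fall in a fixed set of size at most $\kappa$. ∎

Earlier outcomes are $\mathcal G$-measurable, so a defense that sends only in windows has collision level $\kappa/W$.

### C. Stability over Epochs

Our controllers are linear, $u_t=K_tx_t$, with $K_t$ drawn from a finite set. Let $\Phi_j$ be the ordered product of the matrices $A+(1-\beta_t)\alpha_tBK_t$ over epoch $j$. Unmarked norms are Euclidean.

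**Lemma 6.** If $\mathbb E[\|\Phi_j\|^2\mid\mathcal F_j]\le1/2$ for all $j\ge1$ and all attacks in $\Gamma_A^\kappa$, then the defense is stabilizing against $\Gamma_A^\kappa$.

*Proof:* The one-step matrices are uniformly bounded. Hence, for a constant $C$ that does not depend on the attack,

$$\|x_{(j+1)L}\|\le\|\Phi_j\|\,\|x_{jL}\|+C\sum_{t=jL}^{(j+1)L-1}\|v_t\|.$$

By Minkowski's inequality, $a_j=(\mathbb E\|x_{jL}\|^2)^{1/2}$ satisfies $a_{j+1}\le a_j/\sqrt2+C'$ for $j\ge1$, and so is bounded. Epochs have fixed length and the gains are bounded. Thus $\mathbb E\|x_t\|^2$ and $\mathbb E\|u_t\|^2$ are bounded uniformly in $t$ and in the attack. ∎

## IV. Attacker's Strategy

### A. Attack on an Open-loop Transmitter

Let $\Lambda$ be a probability law on infinite binary sequences, and write $\Lambda(\alpha^{t-1})$ for the probability of a prefix. Suppose that every prefix the transmitter can produce has positive probability under $\Lambda$.

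The *$\Lambda$-imitation attack* works as follows. After slot $t_{i-1}$, the attacker uses fresh randomness to draw a guess $\hat t_i$ from the $\Lambda$-conditional law of the next transmission slot given $\alpha^{t_{i-1}}$. The value $\infty$ is allowed. It sends in slot $\hat t_i$ unless the $i$th message has already appeared. This attack lies in $\Gamma_A^1$.

**Lemma 7.** Suppose the transmitter is open-loop and the cost under the $\Lambda$-imitation attack is finite. For each $V\in\mathcal V$, there is $c>0$ such that for all $t\ge1$,

$$\mathbb E\|x_t\|^2\ge c\,e^{2\Delta t h_V/d_V}\,\mathbb E\big[\Lambda(\alpha^{t-1})^{s_V}\big]. \tag{5}$$

*Proof:* Write $d,r,h$ for $d_V,r_V,h_V$. Let the columns of $U$ be an orthonormal basis of $V$, and put $z_t=U^\top x_t$. Invariance gives $U^\top A=A_VU^\top$ for a matrix $A_V$ with $\det A_V=e^{\Delta h}$. The matrix $B_V=U^\top B$ has rank $r$, and

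$$z_{t+1}=A_Vz_t+(1-\beta_t)\alpha_tB_Vu_t+U^\top v_t.$$

Condition on the whole source sequence $\omega$. The schedule is then deterministic, and the guesses are independent of one another and of the noise. Put $X_t=\mathbb E[z_tz_t^\top\mid\omega]$. These matrices are finite because the cost is, and $X_t\succeq U^\top\Sigma_vU\succ0$ for $t\ge1$.

Let $q_t=\mathbb P(\hat t_i=t_i\mid\omega)$ if $t=t_i$, and let $q_t=1$ if $\alpha_t=0$. No input acts strictly between $t_{i-1}$ and $t_i$. Hence, given $\omega$, the state $z_{t_i}$ is a function of the noise and the earlier guesses, and is independent of $\hat t_i$. In every slot, the input term therefore vanishes on an event of conditional probability $q_t$ that is independent of $z_t$. The noise $v_t$ is centered and independent of the other terms. With $Y_t=A_VX_tA_V^\top$, it follows that

$$y^\top X_{t+1}y\ge q_t\,y^\top Y_ty\quad\text{for all }y.$$

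If $B_V^\top y=0$, the input does not affect $y^\top z_{t+1}$. Thus

$$y^\top X_{t+1}y\ge y^\top Y_ty\quad\text{for }y\in\ker B_V^\top.$$

This kernel has dimension $d-r$. For $t\ge1$, the Courant–Fischer theorem shows that all eigenvalues of $Y_t^{-1/2}X_{t+1}Y_t^{-1/2}$ are at least $q_t$, and that at least $d-r$ of them are at least one. Hence

$$\det X_{t+1}\ge q_t^{\,r}e^{2\Delta h}\det X_t.$$

By the chain rule, $q_0\cdots q_{t-1}$ is the $\Lambda$-probability of the schedule up to its last transmission before $t$. This is at least $\Lambda(\alpha^{t-1})$. Iterating from $t=1$ and using $q_0\le1$, we obtain

$$\det X_t\ge\det(U^\top\Sigma_vU)\,e^{2\Delta(t-1)h}\,\Lambda(\alpha^{t-1})^r.$$

Finally, $\mathbb E[\|x_t\|^2\mid\omega]\ge\operatorname{tr}X_t\ge d(\det X_t)^{1/d}$. Averaging over $\omega$ gives (5). ∎

Since the proof conditions on all of $\omega$, it also applies to a controller that knows the entire future schedule.

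*Proof of Theorem 1(i):* Choose $V$ with $2h_V>r_V\nu H_{\theta_V}$, and write $s=s_V$ and $\theta=\theta_V$. Let $\tilde P$ be a fully supported law on $\Omega$. Let $\Lambda$ be the law of the schedule that the transmitter would produce from an i.i.d. source with law $\tilde P$. The word $\omega^{k_t}$ determines $\alpha^{t-1}$, so $\Lambda(\alpha^{t-1})\ge\prod_{k\le k_t}\tilde P(\omega_k)$. Therefore

$$\mathbb E\big[\Lambda(\alpha^{t-1})^s\big]\ge\Big(\sum_aP(a)\tilde P(a)^s\Big)^{k_t}.$$

If $s<1$, take $\tilde P$ proportional to $P^\theta$. Since $1+s\theta=\theta$, the sum equals $\|P\|_\theta=e^{-sH_\theta}$. If the cost were finite, (5) would give, for some $c'>0$,

$$\mathbb E\|x_t\|^2\ge c'\exp\!\Big(\Delta t\,\frac{2h_V-r_V\nu H_\theta}{d_V}\Big).$$

This grows exponentially, a contradiction.

If $s=1$, take $\tilde P$ close to the point mass at a most likely symbol. The sum is then as close to $e^{-H_\infty}$ as we wish. The exponent remains positive, and we reach the same contradiction. ∎

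*Proof of Theorem 3(i):* Let $\Lambda$ be the law of fair coin tosses. The delays of the imitation attack are then i.i.d. Geometric$(1/2)$, and $\Lambda(\alpha^{t-1})=2^{-t}$. The right side of (5) grows exponentially, so the cost cannot be finite. ∎

### B. Attack on a Closed-loop Transmitter

Given predictions $\hat\alpha_t$, let the attacker play $\beta_t=\hat\alpha_t$ while $\beta^{t-1}=\alpha^{t-1}$, and stay silent after the first disagreement. It misses at most once, and never sends after a miss, so the attack lies in $\Gamma_A^1$. On the event $E_t=\{\beta^{t-1}=\alpha^{t-1}\}$, no input has been delivered before slot $t$. If $\mathbb P(E_t\mid v_0,v_1,\dots)\ge p_t$ for a constant $p_t$, comparison with the uncontrolled state gives

$$\mathbb E\|x_t\|^2\ge p_t\operatorname{tr}\big(A^{t-1}\Sigma_v(A^{t-1})^\top\big)\ge c\,p_t\,e^{2\sigma\Delta t}. \tag{6}$$

For Theorem 2(i), let $a^*$ be a most likely symbol. Let $\hat\alpha_t$ be the transmitter's decision on the history $I_t$ when all source symbols equal $a^*$. The event $E_t$ occurs whenever the first $k_t$ symbols do equal $a^*$. We may thus take $p_t=e^{-k_tH_\infty}$, and (6) grows exponentially if $\nu<\nu_{\rm cl}$.

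If the $\hat\alpha_t$ are independent fair coins instead, we may take $p_t=2^{-t}$. Then (6) grows exponentially if $2\Delta\sigma>\log2$. Together, the two attacks prove the negative part of Theorem 3(ii). ∎

## V. Stabilizing Control on a Fast Bus

Call $\tau>0$ *regular* if $\lambda\mapsto e^{\tau\lambda}$ is injective on the spectrum of $F$. All but countably many $\tau$ are regular. For such $\tau$, choosing a branch of the logarithm at each eigenvalue expresses $F$ as a real polynomial in $e^{\tau F}$. Hence $F^\top$ and $e^{\tau F^\top}$ have the same invariant subspaces, and $(e^{\tau F},B)$ is controllable.

In this section, $C$ denotes constants that do not depend on $T$, $\Delta$, $j$ or the attack.

### A. Control with an Open-loop Transmitter

The defense adapts its message rate and its gain to the number of bits extracted for each epoch. When that number is small, the state is allowed to grow, at a controlled rate. The gains come from the following tool. It concerns matrix inequalities of the kind used for i.i.d. packet loss in [13], [14], and we claim no novelty for it.

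**Lemma 8.** Let $G$ be an invertible real $n\times n$ matrix and let $W>1$. Suppose that

$$\det(G^\top|_V)^2<W^{\dim B^\top V}$$

for every nonzero $G^\top$-invariant subspace $V$. Then there are a matrix $K$ and an induced matrix norm $\|\cdot\|_*$ with $\|G\|_*^2<W$ and $\|(I+BK)G\|_*<1$.

*Proof:* See the Appendix. ∎

*Proof of Theorem 1(ii):* Define

$$4\delta=\min_{V\in\mathcal V}\frac{r_V\nu H_{\theta_V}-2h_V}{d_V}>0,\qquad g(\rho)=\max_{V\in\mathcal V}\frac{2h_V-r_V\rho}{d_V}.$$

The function $g$ is 1-Lipschitz, and $g(0)=2\sigma$. It will bound the growth rate of the second moment when fair randomness is spent at $\rho$ nats per second. Choose $W=2^w$ so large that

$$\kappa/W\le\epsilon,\qquad \delta\log W\ge\bar\rho\log(1+\kappa). \tag{7}$$

*Step 1: one gain for each rate.* For $\rho>0$, put $\tau_\rho=(\log W)/\rho$. Choose a finite set $\mathcal R\subset(0,\bar\rho]$ with two properties: each $\tau_\rho$ with $\rho\in\mathcal R$ is regular, and $\mathcal R$ meets $[\rho'-\delta,\rho']$ for every $\rho'\in[\delta,\bar\rho]$.

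Fix $\rho\in\mathcal R$, write $\tau=\tau_\rho$, and let $G=e^{-(g(\rho)+\delta)\tau/2}e^{\tau F}$. For each $V\in\mathcal V$,

$$\det(G^\top|_V)^2=e^{\tau(2h_V-d_Vg(\rho)-d_V\delta)}<e^{\tau r_V\rho}=W^{r_V}.$$

Lemma 8 gives a gain $K_\rho$ and a norm $\|\cdot\|_\rho$ with

$$\|e^{\tau F}\|_\rho^2<We^{(g(\rho)+\delta)\tau},\qquad\|(I+BK_\rho)e^{\tau F}\|_\rho^2<e^{(g(\rho)+\delta)\tau}. \tag{8}$$

None of these choices depends on $T$ or $\Delta$.

*Step 2: the policy.* In an epoch with $\ell$ extracted bits, put $\rho'=(\ell\log2)/T$. By (4), $\rho'\le\bar\rho$. If $\rho'<\delta$, the transmitter stays silent.

Otherwise, let $\rho$ be the largest element of $\mathcal R\cap[\rho'-\delta,\rho']$, and put $\tau=\tau_\rho$. Divide the epoch into $m=\lfloor T/\tau\rfloor$ periods of $\lfloor\tau/\Delta\rfloor$ slots, followed by a silent remainder. The last $W$ slots of each period form a window, and its message carries $u_t=K_\rho Ax_t$. This uses $mw\le T\rho/\log2\le\ell$ bits. The schedule depends only on the source, and the collision level is $\epsilon$ by Lemma 5.

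*Step 3: growth given $\ell$.* The transition matrix $\Psi$ over one period is $e^{aF}(I+BK_\rho)e^{bF}$ after a delivery and $e^{(a+b)F}$ after a collision. Here $0\le a\le W\Delta$ and $|b-\tau|\le W\Delta$. For small $\Delta$, the strict bounds (8) hold for these matrices as well. By Lemma 5 and (7),

$$\mathbb E[\|\Psi\|_\rho^2\mid\mathcal G]\le(1+\kappa)e^{(g(\rho)+\delta)\tau}\le e^{(g(\rho)+2\delta)\tau}.$$

Multiply these bounds by conditioning successively on the $m$ periods. We have $|m\tau-T|\le\tau$, and the remainder lasts at most $\tau+1$ seconds once $\Delta$ is small in terms of $T$. The finitely many norms $\|\cdot\|_\rho$ are equivalent to the Euclidean one, and $g(\rho)\le g(\rho')+\delta$. Hence

$$\mathbb E[\|\Phi_j\|^2\mid\mathcal F_j,\ell]\le Ce^{(g(\rho')+3\delta)T}. \tag{9}$$

This also holds in a silent epoch, where $\|\Phi_j\|^2\le Ce^{(2\sigma+\delta)T}$ and $2\sigma=g(0)\le g(\rho')+\delta$.

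*Step 4: averaging over the source.* By definition,

$$e^{g(\rho')T}=\max_V e^{2h_VT/d_V}\,2^{-s_V\ell}.$$

Bound the maximum by the sum over the finitely many triples $(d_V,r_V,h_V)$. Lemma 4 and $M\ge\nu T-1$ give $\mathbb E[e^{g(\rho')T}]\le CC_Me^{-4\delta T}$. Since $\ell$ is independent of $\mathcal F_j$, (9) yields

$$\mathbb E[\|\Phi_j\|^2\mid\mathcal F_j]\le CC_Me^{-\delta T}.$$

The factor $C_M$ grows polynomially in $T$. Fix $T$ so that the right side is at most $1/2$. Lemma 6 then applies for every sufficiently small $\Delta$. ∎

### B. Control with a Closed-loop Transmitter

A transmitter that sees its collisions can spend its bits on whichever message is being blocked. The attacker must then guess almost all the bits of an epoch.

*Proof of Theorem 2(ii):* Put $3\delta=\nu H_\infty-2\sigma>0$. Choose $W=2^w>\kappa$ with $\kappa/W\le\epsilon$ and $\bar\rho\log\kappa\le\delta\log W$. Fix a regular $\tau$. By pole placement, there is $K$ such that $D=(I+BK)e^{\tau F}$ satisfies $D^n=0$.

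Take $T>n\tau$. An epoch with $\ell$ bits has a budget of $m=\lfloor\ell/w\rfloor$ windows, shared among $n$ rounds. Round $i$ starts $\lfloor i\tau/\Delta\rfloor$ slots into the epoch. It uses consecutive windows, with $u_t=KAx_t$, until a message is delivered or the budget is exhausted.

By (4), the number of slots in a round is bounded independently of $\Delta$. For small $\Delta$, the rounds are therefore disjoint and fit in the epoch. If exactly $i$ rounds end in a delivery, they are the first $i$, and

$$\Phi_j=e^{(T-i\tau)F}D^i+O_T(\Delta)$$

uniformly over all outcomes. The leading term is zero for $i=n$. Otherwise, its squared norm is at most $Ce^{(2\sigma+\delta)T}$.

The event $i<n$ requires all $m$ windows to be used with at most $n-1$ deliveries. There are at most $(m+1)^{n-1}$ such patterns of outcomes. Applying Lemma 5 to each pattern gives

$$\mathbb P(i<n\mid\mathcal F_j,\ell)\le(m+1)^{n-1}(\kappa/W)^{m-n+1}\le C(1+T)^{n-1}e^{\delta T}2^{-\ell}.$$

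The last step uses $W^{-m}\le W2^{-\ell}$ and $\kappa^m\le e^{\delta T}$, the latter by (4) and the choice of $W$. Lemma 4 with $s=1$ now yields

$$\mathbb E[\|\Phi_j\|^2\mid\mathcal F_j]\le C(1+T)^{n-1}C_Me^{-\delta T}+O_T(\Delta).$$

Choose $T$ large and then $\Delta$ small, and apply Lemma 6. ∎

## VI. Stabilizing Control under a Fixed Slot Length

It remains to prove the positive part of Theorem 3(ii). Since $\operatorname{rank}B=n$, there is $K$ with $A+BK=0$. Take $T=L\Delta$ for an integer $L$, and put $m=\min(\ell,L)$. In the first $m$ slots of an epoch, let the decisions $\alpha_t$ be the extracted bits, and stay silent afterwards. Every message carries $u_t=Kx_t$. Then $\Phi_j=0$ if some message is delivered, and $\Phi_j=A^L$ otherwise.

Given $\mathcal F_j$ and $\ell$, each $\beta_t$ is a function of the earlier decisions in the epoch. We count the words in $\{0,1\}^m$ that lead to no delivery. Exactly one word agrees with $\beta$ in every slot. For any other word without a delivery, the first disagreement has $\beta_t=1$ and $\alpha_t=0$. The attacker has then used its only attempt, so the next message would be delivered. The rest of the word must be zero, and the word is determined by the position of the disagreement.

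There are thus at most $m+1$ such words. By Lemma 4,

$$\mathbb E[\|\Phi_j\|^2\mid\mathcal F_j]\le\|A^L\|^2(L+1)\big(2^{-L}+C_Me^{-MH_\infty}\big).$$

This tends to zero as $L\to\infty$, because $2\Delta\sigma<\log2$ and $2\sigma<\nu H_\infty$. Lemma 6 completes the proof. ∎

## VII. Application to the Choice of a Random Source

**A single input.** Here $r_V=1$ for all $V$. For fair bits, (3) becomes

$$\nu_{\rm ol}=\frac2{\log2}\sum_{\operatorname{Re}\lambda_i>0}\operatorname{Re}\lambda_i,\qquad\nu_{\rm cl}=\frac{2\sigma}{\log2},$$

where the $\lambda_i$ are the eigenvalues of $F$. The open-loop rate is twice the rate in the data-rate theorem [11]. For a general source and real eigenvalues $\lambda_1\ge\dots\ge\lambda_n$,

$$\nu_{\rm ol}=\max_{1\le d\le n}\frac{2(\lambda_1+\dots+\lambda_d)}{H_{d/(d-1)}}.$$

For example, take eigenvalues $5,5,5,1$ per second and $P=(0.9,0.1)$.

| Modes $d$ | Rényi order | Entropy (nats) | Required symbols per second |
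|---|---|---|---|
| 1 | $\infty$ | 0.1054 | 94.9 |
| 2 | $2$ | 0.1985 | 100.8 |
| 3 | $3/2$ | 0.2433 | **123.3** |
| 4 | $4/3$ | 0.2653 | 120.6 |

Thus $\nu_{\rm ol}\approx123.3$ and $\nu_{\rm cl}\approx94.9$. The binding constraint comes from an intermediate quotient of the plant. Sizing the source by its Shannon entropy would suggest $98.4$ symbols per second, a rate at which every open-loop transmitter fails.

**Every rational order occurs.** Let $F^\top$ be the upper triangular Jordan block of size $n$ with eigenvalue $\sigma$. Let $B$ consist of the first $r$ columns of the identity. The elements of $\mathcal V$ are the spans of the first $d$ coordinate vectors, and $s_V=\min(d,r)/d$ is smallest at $d=n$. By (2), $sH_{1/(1-s)}$ increases with $s$. Hence

$$\nu_{\rm ol}=\frac{2n\sigma}{rH_{n/(n-r)}}.$$

Every rational order greater than one has the form $n/(n-r)$.

In particular, no single entropy ranks sources for all plants. The source $(0.6,0.1,0.1,0.1,0.1)$ has $H_\infty<\log2<H_2$. It is worse than a fair bit for $n=r=1$ and better for $n=2$, $r=1$.

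**Actuators that hold their input.** In (1), an input acts for one slot only. An actuator that holds its last command is described by the controllable pair

$$\tilde F=\begin{bmatrix}F&B\\0&0\end{bmatrix},\qquad\tilde B=\begin{bmatrix}0\\I\end{bmatrix},$$

with no noise on the held value. Theorems 1 and 2 hold for this model with the same critical rates, as we now check.

The quantity $rH_{1+r/k}$ is nondecreasing in both $r$ and $k$. Replacing $V$ by its unstable part increases neither $r_V$ nor $k=\dim(V\cap\ker B^\top)$, and does not decrease $h_V$. So the maximum in (3) is attained on a subspace with only unstable eigenvalues.

The subspaces of this kind for $\tilde F^\top$ are $\{(F^\top y,B^\top y):y\in V\}$, where $V$ is of the same kind for $F^\top$. They have the same triples $(d_V,r_V,h_V)$. Section IV needs the noise covariance to be positive definite only on these subspaces, which it is. Section V does not use its definiteness.

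## VIII. Conclusion

Stabilizing an unstable plant against a bus-off attacker consumes secret randomness at a positive rate. We found that rate for i.i.d. finite-alphabet sources on a fast bus. With an open-loop transmitter, each quotient system with $d$ modes and input rank $r$ imposes a constraint on the Rényi entropy of order $d/(d-r)$. With collision feedback, only the min-entropy constraint of the fastest mode remains. Our defenses are designed for finite cost rather than small cost. The best cost at a given symbol rate remains open, as does the threshold for underactuated plants at a fixed slot length.

## Appendix: Proof of Lemma 8

Put $S=G^\top$, $q=1/W$ and $\mathcal K=\ker B^\top$. We claim that some symmetric $X$ satisfies

$$X\succ0,\qquad X-qS^\top XS\succ0,\qquad X-S^\top XS\succ0\ \text{ on }\mathcal K. \tag{10}$$

Suppose not. As $X$ varies, the triples of quadratic forms in (10) form a linear space that misses the open cone of positive definite triples. By separation, there are $Y_0,Y,Z\succeq0$, not all zero, with $\operatorname{range}Z\subseteq\mathcal K$ and

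$$Y_0+(Y-qSYS^\top)+(Z-SZS^\top)=0.$$

It follows that $Y+Z\ne0$ and

$$S(qY+Z)S^\top\succeq Y+Z. \tag{11}$$

Let $V$ be the common range of $Y+Z$ and $qY+Z$. By (11), $SV\supseteq V$, so $SV=V$. Put $r=\dim B^\top V$. Then $\operatorname{rank}Z\le\dim(V\cap\mathcal K)=\dim V-r$.

On $V$, consider the eigenvalues of $qY+Z=q(Y+Z)+(1-q)Z$ relative to $Y+Z$. All are at most one, and at least $r$ equal $q$. Taking determinants on $V$ in (11) gives $\det(S|_V)^2q^r\ge1$. This contradicts the hypothesis and proves the claim.

Give $\mathbb R^n$ the inner product defined by $X$, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. By (10), the induced norm satisfies $\|S\|_X^2<W$ and $\|S\Pi\|_X<1$. The map $\Pi-I$ vanishes on $\ker B^\top$, so $\Pi=I+K^\top B^\top$ for some $K$. Let $\|\cdot\|_*$ be the matrix norm induced by the dual vector norm. Transposing gives $\|G\|_*^2<W$ and $\|(I+BK)G\|_*<1$. ∎
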